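# Only Gradient Updates Are Stable for All Inputs: A Stochastic Behavior Analysis of Selective and Quantized Kernel Adaptive Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which LMS-type update rules for a Gaussian kernel filter are stable for all inputs. When the dictionary is not collinear, the nondegenerate ones are exactly the weighted stochastic gradient methods for some fixed inner product. Stability for i.i.d. inputs alone already forces the update direction to be, up to a scalar, a fixed linear transform of the kernelized input. Consequently, the selective-update algorithms and the quantized kernel least mean square (QKLMS) algorithm can diverge at every step size. Every noncollinear dictionary has a smooth input density that causes this. For single-coefficient updates in dimension two or more, every input density that is positive on a ball has an open set of dictionaries that cause it. Collinear dictionaries are shown to be a true exception.

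## 1. Introduction

Kernel adaptive filters estimate a nonlinear system online by a combination of kernels taken from a dictionary [2]. They are usually derived either in the parameter space, like the kernel normalized LMS (KNLMS) algorithm [3], or in a reproducing kernel Hilbert space (RKHS), like the hyperplane projection along affine subspace (HYPASS) algorithm [4]. The parameter-space approach was analyzed in [5, 6]. Takizawa, Yukawa and Richard [1] gave the corresponding analysis for an RKHS method, Natural KLMS, with the aim of relating the two approaches. The $L^2$ metric has since been used as well [7], and dimension-free last-iterate rates are now known for noiseless stochastic gradient descent [8].

A Natural KLMS step costs order $r^2$ operations for a dictionary of size $r$. To reach linear cost, one updates only the few coefficients whose centers are nearest to the input. This is the selective update of [4, 9], which is supported in [1] by simulations. The widely used QKLMS algorithm [10] updates a single coefficient in the same way. The gradient theory above does not cover these algorithms, and the convergence criterion of [10] assumes a positivity condition on the iterates. Two basic questions remain. Are these algorithms stable for small step sizes? Which update rules are stable at all?

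For linear filters, particular non-gradient rules are known to fail on particular inputs. Examples are the signed-regressor algorithm [11] and some partial-update algorithms [12, 13]; see also [14] on Kaczmarz iterations with a mismatched adjoint. We know of no earlier classification of the stable rules, and of no divergence theorem for QKLMS or the selective kernel update.

In this paper, we answer both questions for measurable update rules, with no continuity assumption. Theorems 1 and 2 give the classification, which also covers linear filters with at least three taps. Theorem 3 turns instability in the mean into divergence of the learning curve and of the sample paths. Theorems 4–6 treat the selective update and QKLMS, including dictionaries built online.

## 2. Preliminaries

The inputs $u_n$ lie in a connected open set $\mathcal U\subset\mathbb R^L$, and the outputs are $d_n=\psi(u_n)+\nu_n$. Unless stated otherwise, the inputs are i.i.d. with a density $p$, and $E\psi(u_n)^2<\infty$. The noise is i.i.d. and independent of the inputs, with zero mean, finite variance and a bounded density.

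Let $\kappa(u,v)=\exp(-\|u-v\|^2/2\sigma^2)$, with RKHS $\mathcal H$. A dictionary consists of distinct centers $c_1,\dots,c_r\in\mathcal U$. Put
$$k(u)=[\kappa(u,c_1),\dots,\kappa(u,c_r)]^{\sf T},\qquad G=[\kappa(c_i,c_j)]_{i,j}.$$
The filter with coefficient vector $\alpha_n$ has error $e_n=d_n-k(u_n)^{\sf T}\alpha_n$.

We repeatedly use the fact that a nonzero real-analytic function on a connected open set is nonzero almost everywhere (a.e.). In particular, $x^{\sf T}k(u)\ne0$ a.e. for each $x\neq0$. Hence $R=E[k(u)k(u)^{\sf T}]$ is positive definite. With the Wiener solution $\alpha^*$, the mean squared error (MSE) is
$$E e_n^2=J_{\min}+E\big[(\alpha_n-\alpha^*)^{\sf T}R(\alpha_n-\alpha^*)\big].\tag{1}$$

## 3. The class of update rules

An *update rule* is a bounded Borel map $g:\mathcal U\to\mathbb R^r$. From a fixed $\alpha_0$ it generates
$$\alpha_{n+1}=\alpha_n+\eta\,e_n\,g(u_n).\tag{2}$$
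We call $g$ *proper* if $g(u)\ne0$ a.e. and no proper subspace contains $g(u)$ for a.e. $u$. Thus almost every input can cause an update, and no direction is frozen. The main examples are the following.

| Algorithm | $g(u)$ |
|---|---|
| Parameter-space KLMS | $k(u)$ |
| Natural KLMS | $G^{-1}k(u)$ |
| Selective update | $G_{SS}^{-1}k_S(u)$ on the index set $S$ of the $s<r$ nearest centers, and $0$ elsewhere |
| QKLMS | $1$ at the nearest center, and $0$ elsewhere |

KNLMS and HYPASS multiply these vectors by positive scalars, which are bounded when $\mathcal U$ is bounded. All these rules are proper. For the last two, note that $g(u)$ tends to the $j$th unit vector as $u\to c_j$.

The weight error is propagated by $M(u_n)$, and its mean by $I-\eta A$, where
$$M(u)=I-\eta\,g(u)k(u)^{\sf T},\qquad A=E[g(u)k(u)^{\sf T}].$$

We call $g$ a *gradient rule* if $g(u)=\lambda(u)Pk(u)$, with $\lambda>0$ and a constant symmetric positive definite matrix $P$. For such a rule,
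$$\|M(u)x\|_{P^{-1}}^2=\|x\|_{P^{-1}}^2-\eta\lambda(u)\big(2-\eta k(u)^{\sf T}g(u)\big)\big(k(u)^{\sf T}x\big)^2.\tag{3}$$
It is therefore stable on every input sequence when $\eta\sup_u k(u)^{\sf T}g(u)\le2$.

## 4. Performance analysis

### 4.1. Key idea and assumption

If $\det A<0$, then $A$ has a negative eigenvalue, and no step size makes $I-\eta A$ stable. Avoiding this for all densities forces $g$ and $k$ to give the same orientation to every $r$-tuple of inputs. Mairhuber's classical observation [15] is that interpolation determinants must change sign in two or more variables. We show that matching all these signs determines $g$, much as collinearity determines a projective map.

Section 4 uses only the following properties of $k$.

**Assumption 1.** The map $k$ is bounded and real analytic, with linearly independent components. Moreover:

(a) at some point, $k$ and two of its directional derivatives are linearly independent, so that $r\ge3$;

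(b) for every finite union $\Lambda$ of lines through the origin, $\{u\in\mathcal U:k(u)\notin\Lambda\}$ is connected.

The Gaussian kernel satisfies Assumption 1 whenever the centers are not collinear. Indeed, $k(u)$ and its first derivatives span the vectors $\operatorname{diag}(k(u))[a+t^{\sf T}c_j]_j$, with $a\in\mathbb R$ and $t\in\mathbb R^L$. This gives (a). Also, $k(u)$ and $k(v)$ are parallel exactly when $u-v$ is orthogonal to every $c_i-c_j$. So (b) removes finitely many affine subspaces of codimension at least two, which cannot disconnect $\mathcal U$.

The linear filter $k(u)=u$ on a ball in $\mathbb R^r$, $r\ge3$, satisfies the assumption too.

### 4.2. Mean weight error analysis

**Theorem 1 (Rigidity in the mean).** *Let Assumption 1 hold and let $g$ be proper. Exactly one of the following holds.*

*(i) $g(u)=\lambda(u)Pk(u)$ a.e., with $\lambda>0$ and a constant matrix $P$ of positive determinant.*

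*(ii) $\det A<0$ for some smooth, compactly supported input density.*

*Proof:* Under (i), $A=PE[\lambda kk^{\sf T}]$ has positive determinant, so (ii) fails.

Conversely, suppose that (ii) fails. By $L^1$ approximation, $\det A\ge0$ for every density. Let $\mathcal U_0$ be the set of Lebesgue points of $g$, which has full measure. Concentrating the density on small balls around $u_1,\dots,u_r\in\mathcal U_0$ gives
$$\det[g(u_1),\dots,g(u_r)]\,\det[k(u_1),\dots,k(u_r)]\ge0.\tag{4}$$

Call such a tuple a *frame* if both determinants are nonzero. Given a frame, write
$$g(u)=\sum_i h_i(u)g(u_i),\qquad k(u)=\sum_i f_i(u)k(u_i).$$
The $f_i$ are analytic and linearly independent. Replacing the frame points with indices in $I$ by arbitrary $v_j\in\mathcal U_0$ in (4), we obtain
$$\det[h_i(v_j)]_{i,j\in I}\,\det[f_i(v_j)]_{i,j\in I}\ge0.\tag{5}$$
In particular, $h_if_i\ge0$ on $\mathcal U_0$. Let $\mathcal U_1\subset\mathcal U_0$ be the full-measure set on which no $f_i$ vanishes.

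**Step 1: every proper subspace has a null preimage under $g$.** Suppose not. Let $W$ be a proper subspace of least dimension $m$ such that $Z=g^{-1}(W)$ has positive measure. Since $g$ is proper, $m\ge1$ and $\mathcal U\setminus Z$ has positive measure.

By minimality, almost every $m$-tuple in $Z$ has independent $g$-values. Properness lets us append further independent values, each from a set of positive measure. Hence the set $\mathcal F$ of $r$-tuples with $u_1,\dots,u_m\in Z$ and independent $g$-values has positive measure.

Let $\mathcal B$ consist of the points of $\mathcal U$ all of whose neighborhoods meet both $Z$ and $\mathcal U\setminus Z$ in positive measure. Suppose $k(\mathcal B)$ lay in a finite union $\Lambda$ of lines through the origin. The indicator of $Z$ would then be locally a.e. constant on the connected, open, full-measure set $\{k\notin\Lambda\}$. It would be a.e. constant, which is false. We may thus choose $r^2$ points $z_a\in\mathcal B$ with pairwise independent $k(z_a)$.

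Choose a frame in $\mathcal F$ whose $k$-determinant stays nonzero when any one or two of its points are replaced by distinct points $z_a$. This is possible because each of these finitely many determinants is a nonzero analytic function of the tuple. For this frame, every $f_i(z_a)$ is nonzero. Also, for $i\neq j$, the ratio $f_j/f_i$ takes distinct values at distinct $z_a$.

On $Z$ we have $h_j=0$ for all $j>m$, and a.e. some $h_i$ with $i\le m$ is nonzero. Outside $Z$, some $h_j$ with $j>m$ is nonzero. So for each $z_a$ there are indices $i\le m<j$ such that $z_a$ lies in the closures of both
$$\{u\in\mathcal U_1:h_i(u)\ne0=h_j(u)\}\quad\text{and}\quad\{v\in\mathcal U_1:h_j(v)\ne0\}.$$
For $u$ and $v$ in these sets, (5) reads
$$h_i(u)h_j(v)\big[f_i(u)f_j(v)-f_j(u)f_i(v)\big]\ge0.$$
Dividing by $h_i(u)f_i(u)h_j(v)f_j(v)>0$ gives $t(u)/t(v)\le1$, where $t=f_j/f_i$.

There are at most $r^2/2$ possible triples $(i,j,\operatorname{sgn}t(z_a))$. Two points $z_a,z_b$ therefore share one. Taking limits, both $t(z_a)/t(z_b)$ and its reciprocal lie in $(0,1]$. Thus $t(z_a)=t(z_b)$, a contradiction.

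**Step 2: the coordinates obey a power law.** By Step 1, almost every tuple is a frame. Choose a new frame such that
$$\nabla f_i(u_l)\text{ and }\nabla f_j(u_l)\text{ are independent for all distinct }i,j,l.\tag{6}$$
To see that almost every frame has this property, take the determinant formed by $k(u_l)$, its two derivatives from Assumption 1(a), and the $k(u_m)$ with $m\notin\{i,j,l\}$. It is a nonzero analytic function of the tuple. In frame coordinates it is, up to sign, a Jacobian of $(f_i,f_j)$ at $u_l$.

By Step 1, we may remove a null set from $\mathcal U_1$ so that $h_if_i>0$ there for all $i$. Then (5) with $I=\{i,j\}$ gives
$$\Big(\frac{h_i}{h_j}(u)-\frac{h_i}{h_j}(v)\Big)\Big(\frac{f_i}{f_j}(u)-\frac{f_i}{f_j}(v)\Big)\ge0\qquad(u,v\in\mathcal U_1).$$
Define
$$F_{ij}(t)=\sup\{(h_i/h_j)(u):u\in\mathcal U_1,\ (f_i/f_j)(u)\le t\}.$$
Since $f_i$ and $f_j$ vanish at $u_l$, (6) shows that the values of $f_i/f_j$ on $\mathcal U_1$ are dense in $\mathbb R$. Hence $F_{ij}$ is finite and nondecreasing, and has the sign of $t$ for $t\ne0$. It has countably many jumps, and the level sets of $f_i/f_j$ are null. Therefore
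$$h_i/h_j=F_{ij}(f_i/f_j)\quad\text{a.e.}$$

Near $u_l$, the map $(x,y)=(f_i/f_l,f_j/f_l)$ is a submersion onto a neighborhood of the origin. Consequently
$$F_{il}(x)=F_{ij}(x/y)\,F_{jl}(y)\quad\text{for a.e. small }(x,y).\tag{7}$$
In each quadrant, put $|x|=e^a$ and $|y|=e^b$, and take logarithms of absolute values. We get Pexider's equation
$$\phi_1(a)=\phi_2(a-b)+\phi_3(b)\quad\text{for a.e. }a,b<a_0,$$
with monotone $\phi_1,\phi_2,\phi_3$. Applying $\partial_a\partial_b$ in the sense of distributions gives $\phi_2''=0$ on $\mathbb R$. So $\phi_2$ is affine on $\mathbb R$, and $\phi_1,\phi_3$ are affine on $(-\infty,a_0)$ with the same slope.

Adjacent quadrants share $\phi_1$ or $\phi_3$, so the slope $\tau\ge0$ is common to all four. Let $a_\pm,b_\pm,C_\pm$ be the positive coefficients of $|\cdot|^\tau$ in $|F_{il}|,|F_{jl}|,|F_{ij}|$ on the two sides of zero. Equation (7) gives
$$a_+=C_+b_+=C_-b_-,\qquad a_-=C_+b_-=C_-b_+,$$
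and hence $C_+=C_-$. This argument applies to every triple of indices. It follows that, with one exponent $\tau$ and constants $C_i>0$,
$$h_i/h_1=C_i\operatorname{sgn}(f_i/f_1)\,|f_i/f_1|^\tau\quad\text{a.e., for all }i.$$
Step 1 excludes $\tau=0$.

**Step 3: the exponent is one.** Apply (5) with $I=\{1,2,3\}$ to points near $u_1$. By (6) and continuity, the map $(x,y)\mapsto(x^\tau,y^\tau)$ never reverses the orientation of three small points in the positive quadrant. A collinear triple can be perturbed to either orientation, so its image must be collinear.

For small multiples of $(1,3),(2,2),(3,1)$, this means $1+3^\tau=2\cdot2^\tau$. Strict convexity or concavity of $t^\tau$ forces $\tau=1$. Thus (i) holds with
$$\lambda=h_1/f_1,\qquad P=[g(u_i)]_i\operatorname{diag}(C_i)\,[k(u_i)]_i^{-1}.\qquad\square$$

### 4.3. Worst-case weight error analysis

Stability for i.i.d. inputs cannot force $P$ to be symmetric. If $P+P^{\sf T}$ is positive definite, the eigenvalues of $PR$ have positive real parts for every positive definite $R$. Periodic inputs remove this freedom. The proof below follows the idea of Kakutani's characterization of Euclidean norms by contractive projections [16].

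**Theorem 2 (Only gradient rules are stable for all inputs).** *Let Assumption 1 hold and let $g$ be proper. If $g$ is not a.e. equal to a gradient rule, then for every $\eta>0$ some product $M(v_m)\cdots M(v_1)$ has spectral radius greater than one. The recursion is thus exponentially unstable on the corresponding periodic input.*

*Proof:* Suppose that, for some $\eta>0$, every product has spectral radius at most one. We use two standard facts about bounded families of real matrices.

- The joint spectral radius is the supremum of $\rho(M_m\cdots M_1)^{1/m}$ over all finite products [17].
- If it equals one and there is no nontrivial common invariant subspace, the products are uniformly bounded [18, Ch. 2].

Each $M(u)$ has the eigenvalue one. An invariant subspace containing $x\ne0$ contains $(k(u)^{\sf T}x)g(u)$ for all $u$, and so equals $\mathbb R^r$. Both facts therefore apply.

Let $N(x)$ be the supremum of $\|M(v_m)\cdots M(v_1)x\|$ over all products, including the empty one. Then $N$ is a norm in which every $M(u)$ is nonexpansive. So is every average $I-\eta A$. Hence no $A$ has a negative eigenvalue, and Theorem 1 gives $g=\lambda Pk$ a.e.

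For a.e. $u$, boundedness of the powers of $M(u)$ implies $0<\eta k(u)^{\sf T}g(u)\le2$. If $x\perp k(u)$, the powers of $(I+M(u))/2$ then send $x+tg(u)$ to $x$ in the limit. Therefore
$$N(x)\le N(x+tPk(u))\qquad(x\perp k(u),\ t\in\mathbb R).\tag{8}$$
By continuity, (8) holds for every $u$ with $k(u)\ne0$.

Take a frame satisfying (6), and define $x_0$ by $x_0^{\sf T}k=f_1$. This function vanishes at $u_2,\dots,u_r$ with nonzero gradient. For $x$ near $x_0$, the function $x^{\sf T}k$ has zeros near these points, and their $k$-values span $x^\perp$. At such an $x$ where $N$ is differentiable, (8) shows that $P^{\sf T}\nabla N(x)$ is parallel to $x$.

Put $B=P^{-\sf T}$ and $q(x)=x^{\sf T}Bx$. Euler's identity $x^{\sf T}\nabla N(x)=N(x)>0$ shows that $q\ne0$ at these points. On some ball where $q\neq0$, we thus have
$$\nabla\log N(x)=Bx/q(x)\quad\text{a.e.}$$
Since $\log N$ is locally Lipschitz, the smooth field on the right has a symmetric Jacobian. This says
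$$q(x)(B-B^{\sf T})=(Bx)(B^{\sf T}x)^{\sf T}-(B^{\sf T}x)(Bx)^{\sf T}.$$
If $B\ne B^{\sf T}$, the range of $B-B^{\sf T}$ is a plane containing $Bx$ for every $x$ in the ball. This is impossible, because $B$ is invertible and $r\ge3$.

Thus $B$ is symmetric, and $N^2$ is a nonzero constant multiple of $q$ on the ball. Convexity of $N^2$ makes the invertible matrix $B$ definite. Finally, $k^{\sf T}g>0$ a.e. shows that $P$ is positive definite. $\square$

Together with (3), this characterizes the proper rules that are stable for all inputs, up to null sets. The parameter-space and RKHS approaches are the cases $P=I$ and $P=G^{-1}$.

### 4.4. Mean-square error analysis

**Theorem 3 (Divergence).** *Let $g\neq0$ a.e., and suppose that $A$ has an eigenvalue $-\gamma<0$.*

*(a) For any deterministic step sizes $\eta_n>0$ there is $c>0$ such that*
$$Ee_n^2\ge c\prod_{m=1}^{n-1}(1+\gamma\eta_m)^2\qquad(n\ge1).$$
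*The MSE thus grows exponentially for every constant step size, and tends to infinity whenever $\sum_n\eta_n=\infty$.*

*(b) For every sufficiently small constant step size, almost surely,*
$$\liminf_{n\to\infty}n^{-1}\log\|\alpha_n\|\ge\eta\gamma/2.$$

*Proof:* (a) Take a unit vector $w$ with $w^{\sf T}A=-\gamma w^{\sf T}$. By (2),
$$E[w^{\sf T}\alpha_n\mid\alpha_1]=\prod_{m=1}^{n-1}(1+\gamma\eta_m)\,w^{\sf T}\alpha_1+\text{a deterministic term}.$$
Since $w^{\sf T}A\ne0$, we have
$$\operatorname{Var}(w^{\sf T}\alpha_1)\ge\eta_0^2\operatorname{Var}(\nu_0)\,E(w^{\sf T}g)^2>0.$$
Now use $Ee_n^2\ge\lambda_{\min}(R)\operatorname{Var}(w^{\sf T}\alpha_n)$, which follows from (1).

(b) Write $x=(y,z)$ in coordinates that make $-A$ block diagonal, with the eigenvalues of real part at least $\gamma$ in the first block. The second block may be empty. The coordinates can be chosen so that the blocks $B_1,B_2$ satisfy
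$$y^{\sf T}B_1y\ge\gamma_1\|y\|^2,\qquad z^{\sf T}B_2z\le\gamma_2\|z\|^2,\qquad \gamma/2<\gamma_2<\gamma_1.$$
Let $x'=M(u)x=x+\eta\xi$. The first block of $g$ is nonzero with positive probability, and $k(u)^{\sf T}x\ne0$ almost surely for $x\neq0$. By compactness, $E\|\xi_y\|^2\ge\omega\|x\|^2$ for some $\omega>0$.

For a constant $K\ge1$ and $\theta=K\eta\le1$, define
$$Q(x)=\|y\|^2+\theta\|x\|^2,\qquad\Phi(x)=\|x\|^2/Q(x).$$
Normalize $\|x\|=1$ and write $t=\|y\|^2$. Let $\Delta$ denote the change from $x$ to $x'$, and put $a=\Delta Q/Q$ and $b=\Delta\|x\|^2$. Direct expansion gives, with $C$ independent of $K$ and $\eta$,
$$E\Delta t\ge2\eta\gamma_1t+\omega\eta^2,\qquad Eb\le2\eta\gamma_2+C\eta t+C\eta^2,$$
$$|b|\le C\eta,\qquad |a|\le C\eta(\sqrt t+\theta)/Q.$$
The last bound implies both $a^2\le C\eta^2/Q\le C\eta$ and $a^2\le C\eta t/(KQ)+C\eta^2$.

We have $b-a=(tb-\Delta t)/Q$ and
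$$\Phi(x')/\Phi(x)=(1+b)/(1+a)=1+b-a+a^2+O(\eta^{3/2}).$$
Fix $K$ with $C/K\le\gamma_1-\gamma_2$. Then
$$\frac{E\Delta\Phi}{\Phi}\le-\eta\,\frac{(\gamma_1-\gamma_2)t+(\omega/K)\theta}{t+\theta}+C\eta t+C\eta^{3/2}.$$
Since $t\Phi\le1$, there is $c>0$ such that, for small $\eta$,
$$E\Delta\Phi\le-c\eta\Phi+C\eta.$$
Using $t/Q=1-\theta\Phi$, we also get
$$E\Delta\log Q\ge Ea-Ea^2\ge2\eta\gamma_1-C_1\eta^2\Phi.$$

Hence $H=\log Q-(C_1\eta/c)\Phi$ satisfies $E\Delta H\ge2\eta\gamma_1-C_2\eta^2$ at every $x\ne0$. For fixed small $\eta$, both the increments of $H$ and the difference $H-\log\|x\|^2$ are bounded. The strong law for bounded martingale differences then gives, for each $x\neq0$,
$$\liminf_{n\to\infty} n^{-1}\log\|M(u_n)\cdots M(u_1)x\|>\eta\gamma/2\quad\text{almost surely}.$$

Finally, $\alpha_n$ is an affine function of $\nu_0$, with coefficients independent of $\nu_0$. Its slope is $\zeta_n=\eta M(u_{n-1})\cdots M(u_1)g(u_0)$. As $\nu_0$ has a bounded density,
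$$\Pr(\|\alpha_n\|\le n^{-2}\|\zeta_n\|)=O(n^{-2}).$$
The Borel–Cantelli lemma completes the proof. $\square$

## 5. Results for the selective update and QKLMS

### 5.1. Every noncollinear dictionary can fail

In the online algorithms, an input joins the dictionary when its distance from all current centers exceeds a threshold $\varepsilon$. For the Gaussian kernel, the coherence criterion [3] and the quantization criterion [10] both take this form. A maximum size, or *budget*, may also be imposed.

We say that the algorithm is *trapped* if, at a finite stopping time, its dictionary can no longer grow and $A$ has a negative eigenvalue. This event does not depend on $\eta$. Suppose it has probability $\pi>0$. Applying Theorem 3 conditionally shows that the MSE grows exponentially for every $\eta>0$. It also shows that the coefficients diverge exponentially with probability at least $\pi-o(1)$ as $\eta\to0$.

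**Theorem 4 (Every dictionary).**

*(a) Fix any noncollinear dictionary. Let $g$ be a proper rule that leaves some coefficient unchanged on a set of inputs of positive measure. Then $\det A<0$ for some smooth, compactly supported density. This covers QKLMS and every selective update with $s<r$, normalized or not.*

*(b) For every $L\ge2$, $\sigma>0$, $\varepsilon>0$ and $s\ge1$, each of these algorithms, run online without a budget, is trapped with positive probability for some smooth, compactly supported density on $\mathbb R^L$.*

*Proof:* (a) For invertible $P$, every component of $Pk$ is nonzero a.e. So alternative (i) of Theorem 1 is impossible.

(b) Choose $r>s$ noncollinear centers, more than $\varepsilon$ apart, whose open $\varepsilon$-balls have a connected union $\mathcal U$. Take the density from (a), and perturb it slightly so that it is positive near each center.

With positive probability, the first $r$ inputs fall as close to these centers as we wish. They are then all admitted. Their balls cover the compact support of the density, so no later input is admitted. Ties between distances occur on a null set, so $A$ is continuous in the centers and $\det A<0$ persists. $\square$

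### 5.2. Every density can fail

We now consider the single-coefficient rules. Here $g(u)$ equals $\kappa(u,c_j)^\beta$ at the nearest center $c_j$ and is zero elsewhere. The case $\beta=0$ is QKLMS, and $\beta=1$ is the selective update with $s=1$, the case simulated in [1]. With the Voronoi cells $\mathcal V_j$,
$$A_{jl}=\int_{\mathcal V_j}\kappa(u,c_j)^\beta\kappa(u,c_l)\,p(u)\,du.\tag{9}$$
The next theorem includes Gaussian and uniform inputs.

**Theorem 5 (Every density).** *Let $L\ge2$, $\sigma>0$, $\beta\in\{0,1\}$ and $r\ge6$. Let $p$ be any density that is positive a.e. on some ball. Then $A$ has a negative eigenvalue for a nonempty open set of dictionaries of size $r$ in that ball. Consequently, for every sufficiently small $\varepsilon$, the online algorithm with budget $r$ is trapped with positive probability.*

*Proof:* Rescale so that $\sigma=1$, and first let $r=6$. Write $u=(\xi,\zeta)$ with $\xi=(x,y)\in\mathbb R^2$. Place the centers in a plane through the center of the ball, taken as $\zeta=0$. Then (9) becomes a planar integral with the integrable weight
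$$q(\xi)=\int e^{-(1+\beta)\|\zeta\|^2/2}p(\xi,\zeta)\,d\zeta.$$
Move the origin to a Lebesgue point of $q$ inside the ball with $q(0)>0$. Every open sector at the origin then has positive $q$-mass. We will use the centers $\delta b_1,\dots,\delta b_6$ with $\delta$ small.

*The template.* Start from six points on the hyperbola $x^2=y(y-2)$:
$$b_1=(0,0),\quad b_{2,3}=(\pm a,\,1-\sqrt{1+a^2}),\quad b_4=(0,2),\quad b_{5,6}=(\pm\sqrt3,-1).$$
As $a\to0$, the cells of $b_2$ and $b_3$ tend to the two halves of the triangle with vertices $(\pm\sqrt3,1)$ and $(0,-2)$. The cell of $b_1$ is the thin triangle
$$|x|\le a(1+y)/2+O(a^3),\qquad y\le1.$$
The centroids $z_1,z_2,z_3$ of these three cells thus tend to $(0,1/3)$ and $(\pm1/\sqrt3,0)$. Fix $a$ small enough that the determinant $D_0$ with rows $(1,z_j)$ is nonzero.

Let $m(\xi)=(1,x,y,x^2,xy,y^2)^{\sf T}$, and let $V$ have rows $m(b_j)^{\sf T}$. Five distinct points on a nondegenerate conic determine it. As a function of $b_1$, therefore, $\det V$ is a nonzero multiple of $x^2-y(y-2)$. Moving $b_1$ slightly up or down gives two templates with opposite signs of $\det V$ and the same sign of $D_0$.

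*The outer cells.* As $\delta\to0$, the cells of $\delta b_4,\delta b_5,\delta b_6$ tend to three sectors. These are bounded by the outward edge normals of the triangle $b_4b_5b_6$, at angles $\theta_1,\theta_2,\theta_3$. Let $B$ be the $3\times3$ matrix whose rows are the integrals over these sectors of
$$(x^2,xy,y^2)\,e^{-(1+\beta)\|\xi\|^2/2}q(\xi).$$

An arbitrarily small change of the three angles makes $B$ invertible. To see this, let $\Gamma(\theta)$ be the same integral over the sector from a fixed ray to the angle $\theta$. Let $T\ne0$ be the integral over the whole plane. Then $\det B=0$ exactly when the three points $\Gamma(\theta_i)$ are collinear modulo $\mathbb RT$.

A nonzero quadratic form has a constant strict sign on some subsector of any sector. So no arc of $\Gamma$ lies in an affine plane, and no arc lies in a line modulo $\mathbb RT$. We can therefore choose two distinct images, and then a third off their line. Make this small change of the outer triangle in both templates, preserving the signs of $D_0$ and $\det V$.

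*The determinant.* We have $\kappa(\xi,\delta b_j)=e^{-\|\xi\|^2/2}e^{-\delta^2\|b_j\|^2/2}e^{\delta\xi^{\sf T}b_j}$. Put $D=\operatorname{diag}(1,\delta,\delta,\delta^2/2,\delta^2,\delta^2/2)$. Taylor's formula gives
$$[e^{\delta\xi^{\sf T}b_j}]_j=VD\,m_\delta(\xi),\qquad m_\delta(\xi)=m(\xi)+O\big(\delta\|\xi\|^3e^{C\|\xi\|}\big).$$
By (9), $\det A$ is a positive multiple of $\det V\det H$, where the $j$th row of $H$ is
$$\int_{\mathcal V_j}m_\delta(\xi)^{\sf T}\,\kappa(\xi,\delta b_j)^\beta e^{-\|\xi\|^2/2}q(\xi)\,d\xi.$$

Divide each of the first three rows by the mass of its weight, and group the columns by degree. Because the origin is a Lebesgue point, these rows become
$$\big(1+o(1),\ \delta z_j+o(\delta),\ O(\delta^2)\big).$$
The last three rows are bounded, and their quadratic block tends to $B$. Laplace expansion along the first three rows gives the determinant $\delta^2(D_0\det B+o(1))$. Thus $\det A<0$ for one of the two templates and all small $\delta$.

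*Openness and larger dictionaries.* Let $c(u)$ be the nearest center. The nonzero eigenvalues of $A$, with multiplicities, are those of the finite-rank operator
$$\varphi\mapsto E\big[\kappa(u,c(u))^\beta\varphi(u)\,\kappa(\cdot,c(u))\big]\quad\text{on }\mathcal H.$$
By dominated convergence, this operator is norm-continuous in $(c_1,\dots,c_r)$, even where centers coincide. Repeating a center does not change it.

Since $\det A<0$ for our six centers, some negative eigenvalue has odd algebraic multiplicity. Nonreal eigenvalues occur in conjugate pairs, so a negative eigenvalue survives every small perturbation. Repeating one center and then perturbing gives the open set for every $r\ge6$.

With positive probability, the first $r$ inputs lie in a compact part of this set with distinct centers. For small $\varepsilon$ they are all admitted, and they exhaust the budget. $\square$

### 5.3. The collinear exception

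**Theorem 6 (Stability on a line).** *Let the centers be collinear, as they always are for $L=1$, and let each cell have positive probability. For $\beta\in\{0,1\}$, the single-coefficient rule converges in the mean for every $0<\eta<2$. It is mean-square stable for all sufficiently small $\eta$.*

*Proof:* Order the centers along their line. The cells are then ordered slabs. Up to a positive factor depending only on $u$, $\kappa(u,c_l)$ is the one-dimensional Gaussian kernel evaluated at the projection of $u$.

That kernel is strictly totally positive: its determinant on two increasing sequences is positive [19]. By (9), every minor of $A$ is an integral of such determinants against positive weights, and is therefore positive. By the Gantmacher–Krein theorem [19], a matrix whose minors are all positive has only positive real eigenvalues. They lie in $(0,1]$, since $\operatorname{tr}A\le1$. This proves convergence in the mean.

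Second moments are propagated by
$$E[M\otimes M]=I-\eta(A\otimes I+I\otimes A)+O(\eta^2),$$
whose spectral radius is less than one for small $\eta$. $\square$

### 5.4. An explicit example and the rate of divergence

Let the input take the values $(\pm\varepsilon,0)$ with probability $1/4$ each, $(0,\varepsilon/2)$ with probability $1/8$, and $(0,-\varepsilon/2)$ with probability $3/8$. Run QKLMS from an empty dictionary. With probability $1/4$, its final dictionary consists of the first three points.

Put $x=\varepsilon^2/2\sigma^2$. On vectors whose two outer coefficients are equal, $A$ acts as
$$\begin{bmatrix}(1+e^{-4x})/4&e^{-5x/4}/4\\ e^{-5x/4}&(1+3e^{-x})/8\end{bmatrix}.$$
The determinant of this matrix is
$$\frac{e^{-5x/2}}4\Big[\cosh(2x)\,\frac{e^{x/2}+3e^{-x/2}}4-1\Big]=-\frac x{16}+O(x^2).$$
By Hoeffding's lemma, the product inside the brackets is at most $\exp(17x^2/8-x/4)$. So there is a simple negative eigenvalue whenever $\varepsilon\le0.48\sigma$. As $\varepsilon/\sigma\to0$, it is asymptotic to $-\varepsilon^2/(32\sigma^2)$.

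Shrinking the configuration slightly and replacing the atoms by narrow bumps gives a smooth density with the same behavior. With $m$ sufficiently distant copies, $A$ is nearly block diagonal, and the copies choose their dictionaries independently. The probability of being trapped is then at least $1-(3/4)^m$, which can be arbitrarily close to one.

The order $\eta\varepsilon^2/\sigma^2$ of the growth rate is the largest possible for QKLMS. If $\|u-c\|\le\varepsilon$ and $0<\eta<2$, completing the square gives, for $v\in\mathcal H$,
$$\|v-\eta v(u)\kappa(\cdot,c)\|_{\mathcal H}^2\le\|v\|_{\mathcal H}^2+\frac{\eta\,(v(u)-v(c))^2}{2-\eta}\le\Big(1+\frac{\eta\varepsilon^2}{(2-\eta)\sigma^2}\Big)\|v\|_{\mathcal H}^2.$$
An unstable filter with a fine dictionary can therefore look stable throughout a long simulation.

Two known devices give linear cost and lie outside the class (2). One is to choose the updated coefficient uniformly at random, as in [13], so that the conditional mean of the update is a gradient rule. The other is to run ordinary KLMS for $r$ samples and then project onto the dictionary subspace, as in [20]. For $0<\eta\le2$, both of these last operations are nonexpansive in $\mathcal H$.

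## 6. Conclusion

This paper classified the proper memoryless update rules that are stable for all inputs on a noncollinear dictionary. They are the weighted gradient rules, a family that contains both KNLMS and Natural KLMS. The selective update and QKLMS lie outside it, and their MSE can grow exponentially at every step size, even for i.i.d. inputs and dictionaries built online. For single-coefficient updates, collinearity of the dictionary is exactly the condition that excludes this for all densities.

The probability obtained in Theorem 5 may be small, and its online statement uses a budget. How often a dictionary grown without a budget is unstable for a prescribed input density remains open.
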